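\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\Ea}{\mathsf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\aw}{\alpha_{\mathrm{w}}}
\newcommand{\ew}{\eta_{\mathrm{w}}}
\newcommand{\Csum}{\mathsf{C}_{\textnormal{ap-sum}}}
\newcommand{\Cts}{\mathsf{C}^{\mathrm{ts}}_{\textnormal{ap-sum}}}
\newcommand{\chits}{\chi^{\mathrm{ts}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Truncated Exponential Decompositions and High-SNR Sum-Capacity Results for Two-User Optical Intensity Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
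\maketitle

\begin{abstract}
We study the two-user optical intensity multiple access channel in which each user has both a peak- and an average-intensity constraint. When the two average-to-peak ratios are equal, Li, Chen, and Zhou located the sum-capacity at high signal-to-noise ratio (SNR) to within $\log 2\approx0.69$ nats. A closed-form lower bound reduces this gap to less than $0.06$ nats, for all peaks and every common ratio. For arbitrary ratios, the same bound is within $\log(e/2)$ nats of their upper bound at high SNR, and this constant is optimal for that upper bound. We then find all constraints under which their upper bound is asymptotically tight, with and without time sharing. Finally, we prove a converse that uses the independence of the users. It gives the exact high-SNR sum-capacity when one peak is an integer multiple of the other, the user with the smaller peak has ratio at most $0.32$, and the average of the other user is below an explicit threshold. For equal peaks with time sharing, these results settle all pairs of ratios up to $0.32$.
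\end{abstract}

\section{Introduction}

In an optical wireless link with intensity modulation and direct detection, the input is a light intensity. It is nonnegative, the emitter limits its peak, and illumination and energy budgets limit its mean. With one transmitter and Gaussian noise, the capacity at high signal-to-noise ratio (SNR) is determined by the largest entropy that these constraints allow, and a truncated exponential input attains it~\cite{LMW}. In a multiple access channel (MAC), the receiver sees a sum of independent inputs. A maxentropic distribution is then available only if it splits into independent parts that obey the constraints of the individual users.

Three earlier papers treat this channel. Chaaban \emph{et al.}~\cite{Chaaban} imposed both constraints and bounded the two-user capacity region, with a sum-rate gap of about $1.53$ bits at high SNR. Zhou and Zhang~\cite{ZZ} found the high-SNR region under average constraints alone, and came within $0.09$ bits under peak constraints alone. The closest work is that of Li, Chen, and Zhou~\cite{LCZ}. By dividing the binary digits of a random variable between the users, they obtained the high-SNR sum-capacity under peak constraints alone. Under both constraints they used the upper bound obtained by merging the two users into one, which we call the \emph{single-user bound}. They came within $\log2$ of it when the average-to-peak ratios $\alpha_1,\alpha_2$ are equal~\cite[Thm.~3, Prop.~17]{LCZ}, and matched it on one curve in the $(\alpha_1,\alpha_2)$-plane~\cite[Prop.~19]{LCZ}. They proposed looking for decompositions that meet the constraints exactly.

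Transmitters that cooperate under individual constraints are studied in~\cite{MISO}, where the parts of the decomposition may be dependent. For the maximum entropy of sums of independent variables on finite alphabets, see~\cite{Kov,MM}.

This paper deals with the case of both constraints. Its contributions are the following.
\begin{enumerate}
\item \textit{A Lower Bound with a Small Uniform Gap:} We decompose the truncated exponential distribution with any prescribed pair of expectations while controlling both supports. At high SNR, the resulting bound is less than $0.06$ nats ($0.09$ bits) below the single-user bound if $\alpha_1=\alpha_2$, or if both ratios are at most $0.22$. In all cases it is less than $\log(e/2)$ below, and no smaller constant is possible. See Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}.
\item \textit{A Necessary and Sufficient Condition for Tightness:} Theorem~\ref{thm:tight} determines when the single-user bound is asymptotically tight. For fixed peaks and product inputs, as in~\cite{LCZ}, this happens only on a set of $(\alpha_1,\alpha_2)$ of area zero. With time sharing it happens on a set with nonempty interior.
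\item \textit{A New Converse and Exact Asymptotics:} We bound the entropy of a sum of two independent bounded variables by means of a staircase density. For an integer ratio of the peaks and an explicit range of averages, this yields the exact high-SNR sum-capacity in a region where the single-user bound is loose. See Theorem~\ref{thm:exact} and Corollary~\ref{cor:equal}.
\end{enumerate}
The first contribution builds on the idea of selecting digits through subsums of a series, which~\cite[Prop.~4]{LCZ} applies to the exponential distribution. The second rests on Lewis's classification of the factors of the uniform distribution~\cite{Lewis,GL}. We do not obtain a closed form for all constraints.

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:decomp} contains the probabilistic results, and Sec.~\ref{sec:cap} applies them to the sum-capacity. Sec.~\ref{sec:concl} describes what remains open.

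\textbf{Notation:} Logarithms are natural. We write $\mathsf{H}$, $\hd$, $\mathsf{I}$, and $\mathsf{D}$ for entropy, differential entropy, mutual information, and relative entropy, with $\hd(S)=-\infty$ if $S$ has no density. For real $s$, $\{s\}=s-\lfloor s\rfloor$ and $s^+=\max\{s,0\}$. An indicator is written $\ind\{\cdot\}$. The Lebesgue measure of $T\subset(0,1]$ is $|T|$, and $T^{\mathrm c}=(0,1]\setminus T$.

\section{Channel Model}
\label{sec:model}

The receiver observes
\begin{equation}
Y=X_1+X_2+Z,
\end{equation}
where $Z\sim\mathcal N(0,\sigma^2)$ is independent of the inputs. High SNR means $\sigma\to0$. The inputs are \emph{admissible} if
\begin{equation}
\Pr(0\le X_j\le\A_j)=1,\qquad \E[X_j]\le\Ea_j,\qquad j=1,2.
\end{equation}
As in~\cite{LCZ}, the peaks are positive with $\A_1+\A_2=1$, and
\begin{equation}
\alpha_j=\frac{\Ea_j}{\A_j}\in\left(0,\tfrac12\right],\qquad \aw=\A_1\alpha_1+\A_2\alpha_2=\Ea_1+\Ea_2 .
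\end{equation}
The sum-capacity considered in~\cite{LCZ} is
\begin{equation}
\Csum=\sup\mathsf{I}(X_1+X_2;Y),\label{eq:C}
\end{equation}
where the supremum is over independent admissible inputs.

If the average constraints apply only to the time average of a codeword, the users may also vary their intensities according to a common schedule. This is coded time sharing~\cite[Ch.~4]{EGK}, and it leads to
\begin{equation}
\Cts=\sup\mathsf{I}(X_1+X_2;Y|Q).\label{eq:Cts}
\end{equation}
Here $Q$ takes finitely many values, $Z$ is independent of $(Q,X_1,X_2)$, and the inputs are admissible and conditionally independent given $Q$. We treat both~\eqref{eq:C} and~\eqref{eq:Cts}. Clearly $\Csum\le\Cts$.

\section{Decomposition of Random Variables}
\label{sec:decomp}

After some preliminaries, we decompose a truncated exponential variable, first with prescribed expectations and then with prescribed supports. The last subsection bounds the entropy of a sum whose terms need not come from such a decomposition.

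\subsection{The truncated exponential distribution}

For $c>0$ and $v\ge0$, let $\mathrm{TE}(c,v)$ be the distribution on $[0,c]$ with density proportional to $e^{-vu}$. Put $b(v)=v/(e^v-1)$. All functions are extended to zero arguments by continuity. The mean of $\mathrm{TE}(c,v)$ is
\begin{equation}
f(c,v)=\frac{1-b(cv)}{v},\label{eq:f}
\end{equation}
and we abbreviate $f(v)=f(1,v)$. The entropy of $\mathrm{TE}(1,v)$, and its entropy after rescaling to unit mean, are respectively
\begin{align}
h(v)&=1-b(v)+\log\frac{1-e^{-v}}{v},\\
K(v)&=h(v)-\log f(v)=1-b(v)+\log\frac{1-e^{-v}}{1-b(v)}.\label{eq:K}
\end{align}

\begin{lemma}\label{lem:calc}
On $[0,\infty)$, $b$ is decreasing and strictly convex, $f$ is convex and decreases strictly from $\frac12$ to $0$, and $K$ is concave and increases strictly from $\log2$ to $1$. Moreover,
\begin{equation}
K(u)\le K(v)+b(v)\log\frac{f(v)}{f(u)},\qquad u,v\ge0.\label{eq:tangent}
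\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:calc}.
\end{proof}

For $\alpha\in(0,\frac12]$, let $\eta(\alpha)\ge0$ solve $f(\eta)=\alpha$, and put $\ew=\eta(\aw)$.

We shall also use Gibbs' inequality: if $S\in[0,c]$ and $\varphi$ is bounded and measurable, then
\begin{equation}
\hd(S)\le\E[\varphi(S)]+\log\int_0^ce^{-\varphi(s)}\dd s.\label{eq:gibbs}
\end{equation}
The difference of the two sides is the relative entropy of $S$ with respect to the density proportional to $e^{-\varphi}$.

\subsection{Decomposition with prescribed expectations}

The binary digits of a truncated exponential variable are known to be independent.

\begin{lemma}[{\cite{Marsaglia}; see also \cite[Prop.~1, Lem.~3]{LCZ}}]\label{lem:digits}
Let $v\ge0$, and let $B_1,B_2,\ldots$ be independent Bernoulli variables with $\Pr(B_i=1)=p_i=1/(1+e^{v2^{-i}})$. Then $\sum_{i\ge1}2^{-i}B_i\sim\mathrm{TE}(1,v)$.
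\end{lemma}

In~\cite[Prop.~5]{LCZ} the digits are allocated so as to fit the supports. Allocating them so as to fit the expectations gives the following result.

\begin{proposition}\label{prop:means}
Let $v\ge0$, and let $e_1,e_2\ge0$ satisfy $e_1+e_2=f(v)$. There are independent $U_1,U_2$ with $U_1+U_2\sim\mathrm{TE}(1,v)$ such that
\begin{equation}
\E[U_j]=e_j,\qquad 0\le U_j\le(1+e^{v/2})\,e_j,\qquad j=1,2.
\end{equation}
\end{proposition}
\begin{proof}
Put $a_i=2^{-i}p_i$, so that $\sum_ia_i=f(v)$. Since $p_i$ is nondecreasing, $a_i\le\sum_{k>i}a_k$ for every $i$. We use the greedy selection of Kakeya~\cite{Kakeya}. Start from $r_0=e_1$. If $r_{i-1}\ge a_i$, place $i$ in $\mathcal I_1$ and set $r_i=r_{i-1}-a_i$. Otherwise place $i$ in $\mathcal I_2$ and set $r_i=r_{i-1}$. By induction, $0\le r_i\le\sum_{k>i}a_k$. Hence $r_i\to0$, and $\sum_{i\in\mathcal I_j}a_i=e_j$ for both $j$.

The variables $U_j=\sum_{i\in\mathcal I_j}2^{-i}B_i$ are independent and have the required sum and expectations. Finally,
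\[
U_j\le\sum_{i\in\mathcal I_j}\frac{a_i}{p_i}\le\frac{e_j}{p_1}=(1+e^{v/2})\,e_j.\qedhere
\]
\end{proof}

\subsection{Decomposition with prescribed supports}

A \emph{ladder} is a sequence $\ell_0=1,\ell_1,\ell_2,\ldots$ in which each $\ell_{k+1}$ is either $0$ or $\ell_k$ divided by an integer at least $2$. Its $k$th \emph{layer} is the possibly empty interval $(\ell_{k+1},\ell_k]$. A \emph{layer set} is the union of all even layers, or of all odd layers, of a ladder. Let $\mathcal T(a)$ be the family of layer sets of measure $a$.

For $U\in[0,1)$ and a layer set $T$, define
\begin{equation}
U_T=\sum_{k:\,(\ell_{k+1},\ell_k]\subset T}\big[(U\bmod\ell_k)-(U\bmod\ell_{k+1})\big],\label{eq:UT}
\end{equation}
with $U\bmod0=0$. The brackets are the terms of a mixed-radix expansion of $U$, and $U=U_T+U_{T^{\mathrm c}}$. If $U$ is uniform, these terms are independent and the $k$th has essential supremum $\ell_k-\ell_{k+1}$. Thus $U_T$ and $U_{T^{\mathrm c}}$ are independent, with essential suprema $|T|$ and $1-|T|$. Lewis proved that there are no other decompositions.

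\begin{lemma}[{\cite{Lewis}, \cite[Thm.~2.2]{GL}}]\label{lem:lewis}
Let $U$ be uniform on $[0,1]$. If $U_1,U_2\ge0$ are independent and $U_1+U_2$ has the distribution of $U$, then $(U_1,U_2)$ has the distribution of $(U_T,U_{T^{\mathrm c}})$ for some layer set $T$.
\end{lemma}

Exponential tilting carries this over to $\mathrm{TE}(1,v)$. Define
\begin{align}
m_T(v)&=\sum_{k:\,(\ell_{k+1},\ell_k]\subset T}\big[f(\ell_k,v)-f(\ell_{k+1},v)\big]=-\int_Tb'(cv)\dd c,\label{eq:mT}\\
\mathcal M(a,v)&=\{m_T(v):T\in\mathcal T(a)\}.
\end{align}

\begin{proposition}\label{prop:class}
Let $a\in(0,1)$ and $v\ge0$. There are independent $U_1\in[0,a]$ and $U_2\in[0,1-a]$ with $U_1+U_2\sim\mathrm{TE}(1,v)$ and $\E[U_1]=e_1$ if and only if $e_1\in\mathcal M(a,v)$.
\end{proposition}
\begin{proof}
Let $U\sim\mathrm{TE}(1,v)$ and $T\in\mathcal T(a)$. Relative to the uniform distribution, $U$ has density proportional to $e^{-vU_T}e^{-vU_{T^{\mathrm c}}}$. Hence $U_T\in[0,a]$ and $U_{T^{\mathrm c}}\in[0,1-a]$ are still independent. If $\ell_k>0$, then $1/\ell_k$ is an integer, so $U\bmod\ell_k\sim\mathrm{TE}(\ell_k,v)$. Taking expectations in~\eqref{eq:UT} gives $\E[U_T]=m_T(v)$.

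Conversely, take $U_1,U_2$ as in the statement. Multiply each of their distributions by $e^{vu}$ and normalize. This operation commutes with convolution and preserves supports, so it produces a decomposition of the uniform distribution. Let $T$ be the layer set given by Lemma~\ref{lem:lewis}. The supports force $|T|\le a$ and $1-|T|\le1-a$, so $T\in\mathcal T(a)$. Undoing the tilt shows that $\E[U_1]=m_T(v)$.
\end{proof}

\begin{proposition}\label{prop:M}
Let $a\in(0,1)$.
\begin{enumerate}
\item[(i)] For $v>0$, the set $\mathcal M(a,v)$ is nonempty, compact, and of Lebesgue measure zero.
\item[(ii)] For $v>0$, it lies in $\left[a/(1+e^{av}),\,af(av)\right]$. Both endpoints belong to it if $1/a$ is an even integer.
\item[(iii)] There are $T,T'\in\mathcal T(a)$ such that $m_T(v)\ne m_{T'}(v)$ for all $v$ outside a discrete set.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:M}.
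\end{proof}

\subsection{Entropy of a sum of two independent bounded random variables}

If $X$ is integer valued and $V\in[0,1)$, then $X$ and $V$ are the integer and fractional parts of their sum. In this case the next inequality is just~\eqref{eq:gibbs}. The point is that it holds for every $X$ independent of $V$.

\begin{proposition}\label{prop:stair}
Let $A>0$, and let $X\in[0,A]$ and $V\in[0,1]$ be independent. If $\nu\ge\mu>0$ and $e^\mu\ge1+4\mu$, then
\begin{equation}
\hd(X+V)\le\nu\E[X]+\mu\E[V]+\log\int_0^{A+1}e^{-\nu\lfloor s\rfloor-\mu\{s\}}\dd s.\label{eq:stair}
\end{equation}
\end{proposition}
\begin{proof}
Put $S=X+V$ and $\delta=\nu-\mu$. The case $\delta=0$ is~\eqref{eq:gibbs}, so assume $\delta>0$. Define
\[
\kappa=\frac1{2+\delta},\qquad \theta=\delta\kappa,\qquad \beta=\frac{\theta}{1-\kappa}=\frac{\delta}{1+\delta},\qquad g=\frac{\mu}{e^\mu-1}\le\frac14 .
\]
Note that $\theta,\beta<1$. The inequality $\tanh(x/2)\le x/2$, used at $x=\beta$ and $x=\delta$, gives
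\begin{equation}
e^\beta-1\le\frac{2\beta}{2-\beta}=2\theta,\qquad 1-e^{-\delta}\le\frac{2\delta}{2+\delta}=2\theta.\label{eq:pade}
\end{equation}
The convex function $e^x-1-4x$ vanishes at $0$ and is negative at $2$. Hence $\mu>2$, and $e^{\mu/2}\ge\sqrt{1+4\mu}>3$.

We shift the staircase by a quantile of $X$. Choose $t\in[0,A]$ with
\begin{equation}
\Pr(X>t)\le\kappa\le\Pr(X\ge t).\label{eq:quant}
\end{equation}
Let $N(s)$ be the number of positive integers strictly smaller than $s$, and put
\[
\varphi_t(s)=\mu s+\delta N(s-t),\qquad J_t=\int_0^{A+1}e^{-\varphi_t(s)}\dd s .
\]
The integral in~\eqref{eq:stair} is $J_0$. With $z=(1-e^{-\mu})/\mu$ we have $z\le J_0\le1/\mu$ and $e^{-\mu}/z=g$.

\emph{Step 1: The mean of $\varphi_t(S)$.} Let
\[
\psi=\sup_{0\le r\le1}\big[\Pr(V>1-r)-r\big]\ge0 .
\]
If $x\le t$, then $N(x-t+V)=0$. If $x>t$, write $x-t=k+r$ with $k$ an integer and $r\in[0,1)$. Then $N(x-t+V)\le k+\ind\{V>1-r\}$, whose mean is at most $x-t+\psi$. By independence and~\eqref{eq:quant},
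\[
\E[N(S-t)]\le\E[(X-t)^+]+\kappa\psi=\E[X]-\E[\min\{X,t\}]+\kappa\psi\le\E[X]+\kappa(\psi-t).
\]
Therefore
\begin{equation}
\E[\varphi_t(S)]\le\nu\E[X]+\mu\E[V]+\theta(\psi-t).\label{eq:step1}
\end{equation}

\emph{Step 2: The cost of the shift.} We have
\[
e^{-\delta N(s-t)}-e^{-\delta N(s)}=(1-e^{-\delta})\sum_{k\ge1}e^{-\delta(k-1)}\ind\{k<s\le k+t\}.
\]
Multiply by $e^{-\mu s}$ and integrate over $[0,A+1]$. With $\Sigma=\sum_{1\le k<A+1}e^{-\nu(k-1)}$, this gives $J_t-J_0\le(1-e^{-\delta})e^{-\mu}t\,\Sigma$. The intervals $[k-1,k]$ with $1\le k<A+1$ show that $J_0\ge z\Sigma$. By~\eqref{eq:pade},
\begin{equation}
\frac{J_t}{J_0}\le1+g(1-e^{-\delta})t\le1+\frac{\theta t}2 .\label{eq:step2}
\end{equation}

\emph{Step 3: Bounding the tail of $V$ through $S$.} For $r\in[0,1]$, let
\[
w_r(s)=\begin{cases}(1-\kappa)^{-1}\ind\{1-r<s\le1+t\},&r\le\frac12,\\ \ind\{s>1-r\},&r>\frac12.\end{cases}
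\]
Then
\begin{equation}
\E[w_r(S)]\ge\Pr(V>1-r).\label{eq:w}
\end{equation}
For $r>\frac12$ this follows from $S\ge V$. For $r\le\frac12$, the independent events $\{V>1-r\}$ and $\{X\le t\}$ together imply $1-r<S\le1+t$, and the second has probability at least $1-\kappa$.

We claim that
\begin{equation}
R:=\frac1{J_0}\int_0^{A+1}e^{-\varphi_t(s)+\theta w_r(s)}\dd s\le e^{\theta(r+t)}.\label{eq:step3}
\end{equation}
Recall that $\varphi_t(s)=\mu s$ for $s\le1+t$. Suppose first that $r\le\frac12$. By $J_0\ge z$ and the convexity of $e^{\mu r}$ in $r$,
\[
\frac1{J_0}\int_{1-r}^{1+t}e^{-\mu s}\dd s\le\frac{e^{\mu r}-1}{e^\mu-1}+gt\le\frac{2r}{e^{\mu/2}+1}+\frac t4\le\frac r2+\frac t4 .
\]
With~\eqref{eq:pade} and~\eqref{eq:step2} we obtain
\[
R\le1+\frac{\theta t}2+(e^\beta-1)\left(\frac r2+\frac t4\right)\le1+\theta(r+t)\le e^{\theta(r+t)}.
\]
Suppose next that $u=1-r<\frac12$. We use
\begin{equation}
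(1-e^{-\theta})(1-e^{-\mu u})\ge1-e^{-\theta u},\qquad0\le u\le\tfrac12.\label{eq:conc}
\end{equation}
Since $\mu>\theta$, the left side is a concave function of $y=1-e^{-\theta u}$ that vanishes at $y=0$. It therefore suffices to check $u=\frac12$. There the ratio of the two sides is $(1+e^{-\theta/2})(1-e^{-\mu/2})>\frac32\cdot\frac23=1$.

Now $J_0\le1/\mu$, \eqref{eq:step2}, \eqref{eq:conc}, and $e^{-\theta u}>\frac12$ give
\[
e^{-\theta}R\le1+\frac{\theta t}2-(1-e^{-\theta})(1-e^{-\mu u})\le e^{-\theta u}+\frac{\theta t}2\le e^{-\theta u}e^{\theta t}.
\]
This proves~\eqref{eq:step3} in both cases.

\emph{Step 4: Conclusion.} Apply~\eqref{eq:gibbs} to $\varphi_t-\theta w_r$, and insert~\eqref{eq:step1}, \eqref{eq:w}, and~\eqref{eq:step3}. The terms in $t$ cancel, leaving
\[
\hd(S)\le\nu\E[X]+\mu\E[V]+\log J_0+\theta\big(\psi-[\Pr(V>1-r)-r]\big).
\]
The infimum of the last term over $r$ is zero.
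\end{proof}

\begin{remark}\label{rem:four}
For general $A$ some lower bound on $\mu$ is necessary: the constant $4$ cannot be replaced by a number below $2$. Take $A=1/k$ with $k\ge2$ an integer, $S\sim\mathrm{TE}(1+A,\mu)$, $X=S\bmod A$, and $V=S-X$. These $X$ and $V$ are independent, and~\eqref{eq:stair} is an equality at $\nu=\mu$. If it holds for all $\nu\ge\mu$, differentiation at $\nu=\mu$ gives $\E[X]\ge\Pr(S\ge1)$. Multiplying by $k$ and letting $k\to\infty$ yields $\frac12\ge\mu/(e^\mu-1)$.
\end{remark}

\section{Capacity Results}
\label{sec:cap}

We first reduce the high-SNR problem to an entropy maximization. The three subsections that follow apply Propositions~\ref{prop:means}, \ref{prop:class}, and~\ref{prop:stair} in turn.

\subsection{An Auxiliary Result on High-SNR Asymptotics}

Define
\begin{equation}
\chi=\sup\hd(X_1+X_2),\qquad\chits=\sup\hd(X_1+X_2|Q),
\end{equation}
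over the inputs allowed in~\eqref{eq:C} and~\eqref{eq:Cts}, respectively. Applying~\eqref{eq:gibbs} with $\varphi(s)=\ew s$ for each value of $Q$ gives
\begin{equation}
\chi\le\chits\le h(\ew).\label{eq:single}
\end{equation}
This is the high-SNR form of the single-user bound of~\cite[Prop.~16]{LCZ}. Both suprema are finite, by~\eqref{eq:chilow} below.

\begin{proposition}\label{prop:limit}
For every $\sigma>0$,
\begin{equation}
\Csum\ge\frac12\log\left(1+\frac{e^{2\chi}}{2\pi e\sigma^2}\right),\label{eq:epi}
\end{equation}
and as $\sigma\to0$,
\begin{equation}
\Csum=\log\frac1{\sqrt{2\pi e}\,\sigma}+\chi+O\left(\sigma\sqrt{\log(1/\sigma)}\right).\label{eq:limit}
\end{equation}
The same statements hold for $\Cts$ with $\chits$ in place of $\chi$.
\end{proposition}
\begin{proof}
The entropy power inequality~\cite{CT} gives~\eqref{eq:epi}. With time sharing, apply it for each value of $Q$ and use the convexity of $x\mapsto\log(1+e^{x})$.

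For the upper bound we absorb the noise into the second input. Let $\sigma<\frac12$, let $d=4\sigma\sqrt{\log(1/\sigma)}$, and let $W$ be the integer nearest to $Z/d$. Then $Z'=Z-dW+d/2\in[0,d]$. Put $\rho=1+d/\Ea_2$. Conditionally on any value of $W$, the pair $\big(X_1/\rho,(X_2+Z')/\rho\big)$ is admissible and independent, and its sum is a translate of $Y/\rho$. Hence
\[
\hd(Y)\le\hd(Y|W)+\mathsf H(W)\le\chi+\log\rho+\mathsf H(W).
\]
Here $\log\rho=O(d)$. The Gaussian tail bound gives $\Pr(|W|\ge k)\le2\sigma^{2(2k-1)^2}$ for $k\ge1$, so $\mathsf H(W)=O(\sigma^2\log(1/\sigma))$. Subtracting $\hd(Z)$ proves~\eqref{eq:limit}. The same argument applies when everything is conditioned on $Q$.
\end{proof}

Thus $\chi$ and $\chits$ are the constant terms of the two sum-capacities at high SNR.

\subsection{A Lower Bound for Arbitrary Constraints}

\begin{theorem}\label{thm:lower}
Let $\alpha=\max\{\alpha_1,\alpha_2\}$ and $\xi=2\log\frac{1-\alpha}{\alpha}$. For all peaks and every $\sigma>0$,
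\begin{equation}
\Csum\ge\frac12\log\left(1+\frac{\aw^2\,e^{2K(\xi)}}{2\pi e\sigma^2}\right),\label{eq:lower}
\end{equation}
where $K$ is given by~\eqref{eq:K}.
\end{theorem}
\begin{proof}
Put $L=\aw/f(\xi)$. Apply Proposition~\ref{prop:means} with $v=\xi$ and $e_j=\Ea_j/L$, and let $X_j=LU_j$. Then $\E[X_j]=\Ea_j$. Since $1+e^{\xi/2}=1/\alpha$, we also have $X_j\le\Ea_j/\alpha\le\A_j$. The inputs are therefore independent and admissible, and
\begin{equation}
\chi\ge\hd(X_1+X_2)=\log L+h(\xi)=\log\aw+K(\xi).\label{eq:chilow}
\end{equation}
Now use~\eqref{eq:epi}.
\end{proof}

At $\alpha_1=\alpha_2=\frac12$, \eqref{eq:lower} is the peak-constrained bound of~\cite[Thm.~1]{LCZ}. If the model is rescaled to $\Ea_1+\Ea_2=1$ and $\alpha\to0$, it tends to the average-constrained bound of~\cite{ZZ} and~\cite[Thm.~2]{LCZ}. It is asymptotically tight in both of these extremes. In general, its high-SNR gap to the single-user bound is
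\begin{equation}
\Delta=h(\ew)-\log\aw-K(\xi)=K(\ew)-K(\xi).
\end{equation}

\begin{corollary}\label{cor:gap}
We have $h(\ew)-\Delta\le\chi\le\chits\le h(\ew)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\alpha_1=\alpha_2$, or if $\alpha_1,\alpha_2\le0.22$, then $\Delta<0.06$.
\item[(b)] For all constraints, $\Delta<\log(e/2)$. The supremum of $h(\ew)-\chits$ over all constraints equals $\log(e/2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion combines~\eqref{eq:single} and~\eqref{eq:chilow}.

(a) If $\xi\ge2.5$, which holds when $\alpha\le0.22$, then $\Delta<1-K(2.5)<0.0562$. It remains to treat $\alpha_1=\alpha_2$ with $\xi\le2.5$. In that case $f(\ew)=\alpha=1/(1+e^{\xi/2})$. By~\eqref{eq:tangent}, for every $v\ge0$,
\[
\Delta\le\Gamma_v(\xi):=K(v)+b(v)\log\big[f(v)(1+e^{\xi/2})\big]-K(\xi).
\]
Since $K$ is concave, $\Gamma_v$ is convex in $\xi$. On an interval it is thus bounded by its values at the endpoints. The following values, rounded upward, cover $[0,2.5]$.
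\begin{center}
\begin{tabular}{c|c|c|c}
interval for $\xi$ & $v$ & $\Gamma_v$ at left end & $\Gamma_v$ at right end\\ \hline
$[0,1]$ & $1$ & $0.0343$ & $0.0593$\\
$[1,1.5]$ & $2$ & $0.0559$ & $0.0582$\\
$[1.5,2]$ & $2.5$ & $0.0564$ & $0.0590$\\
$[2,2.5]$ & $3$ & $0.0526$ & $0.0555$
\end{tabular}
\end{center}

(b) The inequality follows from $\log2\le K<1$. For the supremum, take $\A_2=\epsilon$, $\Ea_2=\epsilon/2$, and $\Ea_1=\epsilon^3$, with $\epsilon\to0$. Since $(X_1+X_2-\epsilon)^+\le X_1$, inequality~\eqref{eq:gibbs} with $\varphi(s)=(s-\epsilon)^+/\epsilon^2$ gives $\chits\le\epsilon+\log(\epsilon+\epsilon^2)$. On the other hand, $h(\ew)=\log\aw+K(\ew)=\log(\epsilon/2)+1+o(1)$.
\end{proof}

\begin{remark}
For $\A_1=0.3$ and $\alpha_1=\alpha_2\in\{0.4,0.1\}$, the gaps reported in~\cite{LCZ} are within $0.4$ bits. Here they are below $0.07$ and $0.02$ bits, respectively. The improvement in~(a) concerns the uniform guarantee. When one peak is very small, the bound of~\cite[Thm.~3]{LCZ} can still be the better one.
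\end{remark}

\subsection{Tightness of the Single-User Upper Bound}

\begin{theorem}\label{thm:tight}
Let $\mathcal M=\mathcal M(\A_1,\ew)$. For all constraints,
\begin{align}
\chi=h(\ew)&\iff\Ea_1\in\mathcal M,\label{eq:iff1}\\
\chits=h(\ew)&\iff\min\mathcal M\le\Ea_1\le\max\mathcal M.\label{eq:iff2}
\end{align}
If $1/\A_1$ is an even integer, the condition in~\eqref{eq:iff2} is
\begin{equation}
\frac1{1+e^{\A_1\ew}}\le\alpha_1\le f(\A_1\ew).\label{eq:even}
\end{equation}
\end{theorem}
\begin{proof}
If $\ew=0$, then $\alpha_1=\alpha_2=\frac12$, $\mathcal M=\{\Ea_1\}$, and $\Delta=0$, so all the conditions hold. Assume $\ew>0$, and let $P=\mathrm{TE}(1,\ew)$.

If $\Ea_1\in\mathcal M$, Proposition~\ref{prop:class} provides inputs with sum distribution $P$ and $\E[X_1]=\Ea_1$. Then $\E[X_2]=\aw-\Ea_1=\Ea_2$, so they are admissible and attain~\eqref{eq:single}. If $\Ea_1$ lies between the extreme points of $\mathcal M$, time-share the two corresponding decompositions.

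For necessity we need a stability property. For each $\epsilon>0$ there is $\tau>0$ such that any independent $X_j\in[0,\A_j]$ with $\mathsf D(P_{X_1+X_2}\|P)<\tau$ have $\E[X_1]$ within $\epsilon$ of $\mathcal M$. If not, there are counterexamples whose relative entropies tend to zero. Along a subsequence both marginals converge weakly, and by Pinsker's inequality the convolution of the limits is $P$. The mean of the first limit is at distance at least $\epsilon$ from $\mathcal M$, which contradicts Proposition~\ref{prop:class}.

For inputs allowed in~\eqref{eq:Cts}, with $S=X_1+X_2$, we have
\[
h(\ew)-\hd(S|Q)=\ew\sum_{j=1}^2\big(\Ea_j-\E[X_j]\big)+\bar D,\qquad \bar D=\sum_q\Pr(Q=q)\,\mathsf D(P_{S|Q=q}\|P).
\]
All terms on the right are nonnegative. If $\chits=h(\ew)$, there is therefore a sequence of inputs with $\E[X_1]\to\Ea_1$ and $\bar D\to0$. By stability and Markov's inequality, $\E[X_1|Q]$ is within $\epsilon$ of $\mathcal M$ with probability at least $1-\bar D/\tau$. Hence $\E[X_1]$ is within $\epsilon+\bar D/\tau$ of $[\min\mathcal M,\max\mathcal M]$. Passing to the limit and letting $\epsilon\to0$ proves~\eqref{eq:iff2}. If $\chi=h(\ew)$, we may take $Q$ constant, and the same argument puts $\Ea_1$ in the closed set $\mathcal M$. Finally, \eqref{eq:even} follows from Proposition~\ref{prop:M}(ii).
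\end{proof}

\begin{corollary}\label{cor:tight}
Fix the peaks.
\begin{enumerate}
\item[(a)] The set of $(\alpha_1,\alpha_2)$ with $\chi=h(\ew)$ has area zero. The set with $\chits=h(\ew)$ has nonempty interior.
\item[(b)] If $\A_1=\A_2$ and $\alpha_1=\alpha_2<\frac12$, then $\chi<\chits=h(\ew)$.
\item[(c)] If $\A_1\ne\A_2$ and $\alpha_1=\alpha_2\in[\frac14,\frac12)$, then $\chits<h(\ew)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Proposition~\ref{prop:class} and weak compactness, the first set is a countable union of compact sets. By Proposition~\ref{prop:M}(i), it meets each line $\Ea_1+\Ea_2=\text{const}$ in a null set, so Fubini's theorem applies. Next take $T,T'$ from Proposition~\ref{prop:M}(iii), and an open interval of positive $v$ on which, say, $m_T(v)<m_{T'}(v)$. The conditions $\Ea_1+\Ea_2=f(v)$ and $m_T(v)<\Ea_1<m_{T'}(v)$ describe a nonempty open set on which the condition in~\eqref{eq:iff2} holds. On it $0<\alpha_j\le\frac12$, because $0<-b'\le\frac12$ in~\eqref{eq:mT}.

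(b) The top layer of a ladder has length at least $\frac12$. So $\mathcal T(\frac12)$ consists of $(0,\frac12]$ and $(\frac12,1]$. The two corresponding means are distinct and add up to $\aw$, and $\Ea_1=\aw/2$ is their midpoint.

(c) We may assume $\A_1<\frac12$. Let $T\in\mathcal T(\A_1)$ and $\ell=\sup T$. Then $\ell\le\frac12$ and $\A_1\ge\ell/2$. The integrand $-b'(c\ew)$ in~\eqref{eq:mT} decreases in $c$, so its average over $T$ is at least its average over $(\ell/2,\ell]$. This gives
\[
\frac{m_T(\ew)}{\A_1}\ge\frac1{1+e^{\ew\ell/2}}\ge\frac12-\frac{\ew}{16}.
\]
Since $f(4)<\frac14$, we have $0<\ew<4$, and the convexity of $f$ gives $\alpha_1=f(\ew)<\frac12-\frac{\ew}{16}$. Thus $\Ea_1<\min\mathcal M$.
\end{proof}

So the gap in Corollary~\ref{cor:gap}(a) cannot be brought to zero by better inputs alone. Moreover, on a set of positive area, time sharing gains an amount that does not vanish at high SNR.

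\subsection{A New Upper Bound and Exact Asymptotics}

For an integer $n\ge1$, let $\gamma_n(\nu)$ be the mean of the truncated geometric distribution on $\{0,\ldots,n\}$ with masses proportional to $e^{-\nu k}$. As $\nu$ runs over $[0,\infty)$, it decreases strictly from $n/2$ to $0$.

\begin{theorem}\label{thm:exact}
Let $\A_1\ge\A_2$, $n=\lfloor\A_1/\A_2\rfloor$, and $\mu=\eta(\alpha_2)$. Assume
\begin{equation}
\alpha_2\le0.32,\qquad\Ea_1\le\A_2\gamma_n(\mu).
\end{equation}
Let $\nu\ge\mu$ solve $\gamma_n(\nu)=\Ea_1/\A_2$, and put
\begin{equation}
\chi_0=\log\A_2+h(\mu)+\frac{\nu\Ea_1}{\A_2}+\log\sum_{k=0}^ne^{-\nu k}.
\end{equation}
If $\A_1/\A_2$ is an integer, then $\chi=\chits=\chi_0$. That is,
\begin{equation}
\lim_{\sigma\to0}\left\{\Csum+\log(\sqrt{2\pi e}\,\sigma)\right\}=\lim_{\sigma\to0}\left\{\Cts+\log(\sqrt{2\pi e}\,\sigma)\right\}=\chi_0 .
\end{equation}
Otherwise, $\chi_0\le\chi\le\chits\le\chi_0+e^{-(n+1)\nu}<\chi_0+0.01$.
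\end{theorem}
\begin{proof}
Let $X_1/\A_2$ have the truncated geometric distribution with parameter $\nu$, and independently let $X_2/\A_2\sim\mathrm{TE}(1,\mu)$. These inputs are admissible. The two rescaled variables are the integer and fractional parts of their sum, so their entropies add. Hence $\chi\ge\hd(X_1+X_2)=\chi_0$.

For the converse, $f(2.34)>0.3207$ implies $\mu>2.34$. Since $e^{2.34}>10.38>1+4\cdot2.34$, convexity gives $e^\mu\ge1+4\mu$. For each value of $Q$, apply Proposition~\ref{prop:stair} to $X=X_1/\A_2$ and $V=X_2/\A_2$ with $A=\A_1/\A_2$. Averaging yields
\[
\chits\le\log\A_2+\frac{\nu\Ea_1}{\A_2}+\mu\alpha_2+\log\int_0^{A+1}e^{-\nu\lfloor s\rfloor-\mu\{s\}}\dd s .
\]
Put $z=(1-e^{-\mu})/\mu$, so that $h(\mu)=\mu\alpha_2+\log z$. If $A=n$, the integral equals $z\sum_{k=0}^ne^{-\nu k}$, and the right side is $\chi_0$. Otherwise the integral is larger by at most $ze^{-(n+1)\nu}$. Its logarithm is then larger by at most $e^{-(n+1)\nu}\le e^{-4.68}<0.01$. The limits follow from Proposition~\ref{prop:limit}.
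\end{proof}

When $\A_1/\A_2$ is an integer and $\nu>\mu$, the optimal sum constructed above has a density with jumps, and so $\chi_0<h(\ew)$. For equal peaks, the ranges of Theorems~\ref{thm:tight} and~\ref{thm:exact} fit together.

\begin{corollary}\label{cor:equal}
Let $\A_1=\A_2$, $\alpha_1\le\alpha_2\le0.32$, and $\mu=\eta(\alpha_2)$. Then
\begin{equation}
\chits=\begin{cases}
\mathsf H_{\mathrm b}(\alpha_1)+h(\mu)-\log2,&\alpha_1\le\dfrac1{1+e^\mu},\\[3mm]
h(\ew),&\alpha_1\ge\dfrac1{1+e^\mu},
\end{cases}
\end{equation}
where $\mathsf H_{\mathrm b}$ is the binary entropy function. In the first case $\chi=\chits$. The second case is valid for every $\alpha_2\le\frac12$.
\end{corollary}
\begin{proof}
The first case is Theorem~\ref{thm:exact} with $n=1$. For the second, put $x=\ew/2$. By~\eqref{eq:f},
\[
\gamma_1(x)+f(x)=2f(2x)=\alpha_1+\alpha_2\ge\gamma_1(\mu)+f(\mu).
\]
Both $\gamma_1$ and $f$ decrease, so $x\le\mu$ and $f(x)\ge\alpha_2$. The displayed identity then gives $\gamma_1(x)\le\alpha_1\le\alpha_2\le f(x)$, which implies~\eqref{eq:even}.
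\end{proof}

\section{Conclusion and Future Works}
\label{sec:concl}

Allocating binary digits according to their means gives inputs that meet both average constraints with equality. For equal average-to-peak ratios, this determines the high-SNR sum-capacity to within $0.06$ nats. The classification of truncated exponential decompositions shows exactly when the single-user bound is attained. The staircase inequality supplies the exact answer in part of the region where it is not.

Outside the ranges of Theorems~\ref{thm:tight} and~\ref{thm:exact}, we have only bounds on $\chi$ and $\chits$. The simplest open case is that of equal peaks with $\alpha_2>0.32$ and $\alpha_1<1/(1+e^{\eta(\alpha_2)})$. It would also be of interest to find the best constant in Proposition~\ref{prop:stair}, which lies between $2$ and $4$ by Remark~\ref{rem:four}, and to treat more than two users.

\appendix

\section{Proof of Lemma~\ref{lem:calc}}
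\label{app:calc}

Put $y=v/2$. Then $b(v)=y\coth y-y$, and $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. So $b$ is strictly convex. It decreases because $(e^v-1)/v$ increases.

The variance of $\mathrm{TE}(1,v)$ is $-f'(v)=\frac14(y^{-2}-\sinh^{-2}y)>0$. It is nonincreasing if $\sinh^3y\ge y^3\cosh y$, which is Lazarevi\'c's inequality. That inequality follows by comparing Taylor coefficients after writing $4\sinh^3y=\sinh3y-3\sinh y$. Hence $f$ is strictly decreasing and convex.

Since $h'(v)=vf'(v)$ and $vf(v)=1-b(v)$,
\begin{equation}
K'(v)=-b(v)\frac{f'(v)}{f(v)}=-f'(v)\,\frac{v^2}{e^v-1-v}.\label{eq:Kprime}
\end{equation}
The last expression is a product of two positive nonincreasing functions. Thus $K$ is strictly increasing and concave. The limits of $f$ and $K$ follow from~\eqref{eq:f} and~\eqref{eq:K}. Finally, \eqref{eq:Kprime} gives $K(u)-K(v)=\int_v^ub(x)\,(-\log f)'(x)\dd x$. Since $b$ decreases, replacing $b(x)$ by $b(v)$ can only increase this integral, whether $u\ge v$ or $u<v$. This proves~\eqref{eq:tangent}.

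\section{Proof of Proposition~\ref{prop:M}}
\label{app:M}

(i) Any union of intervals $(2^{-i},2^{-i+1}]$, $i\ge1$, is a layer set, as one sees by merging adjacent intervals. A binary expansion of $a$ therefore gives an element of $\mathcal T(a)$. The pairs of distributions on $[0,a]$ and $[0,1-a]$ with convolution $\mathrm{TE}(1,v)$ form a weakly compact set. By Proposition~\ref{prop:class}, $\mathcal M(a,v)$ is a continuous image of this set, so it is compact.

Only countably many ladders reach $0$, and we may ignore them in computing the measure. Fix $\ell_1,\ldots,\ell_k>0$ and the parity of the layers in $T$. This fixes $T\cap(\ell_k,1]$. Since $|T|=a$, it also fixes $|T\cap(0,\ell_k]|$. On $(0,\ell_k]$, the integrand $-b'(cv)$ differs from $\frac12$ by at most $C\ell_k$, where $C$ depends only on $v$. So $m_T(v)$ is confined to an interval of length $2C\ell_k^2$. The total length of all these intervals is at most
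\[
4C\sum_{n_1,\ldots,n_k\ge2}\frac1{(n_1\cdots n_k)^2}=4C\left(\frac{\pi^2}6-1\right)^k,
\]
which tends to zero as $k\to\infty$.

(ii) The highest layer of $T\in\mathcal T(a)$ has length at least $\frac12\sup T$, so $T\subset(0,2a]$. The integrand $-b'(cv)$ decreases in $c$. Therefore
\[
\frac a{1+e^{av}}=f(2a,v)-f(a,v)\le m_T(v)\le f(a,v)=af(av).
\]
If $1/a$ is an even integer, then $(a,2a]$ and $(0,a]$ are layer sets, and they attain the two bounds.

(iii) We first exhibit two sets in $\mathcal T(a)$ that differ on a set of positive measure. If a layer set $T_0$ contains $1$ and $n\ge2$ is an integer, then $T_0/n$ is a layer set with supremum $1/n$.
\begin{itemize}
\item For $a\le\frac13$, the interval $[\frac1{2a},\frac1a]$ contains at least two integers $n\ge2$. For each, $na\in[\frac12,1]$ has a binary expansion with first digit $1$, which gives some $T_0\in\mathcal T(na)$ containing $1$. The resulting sets $T_0/n$ have different suprema.
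\item For $\frac13<a<\frac12$, take the two sets $T_0\in\mathcal T(1-2a)$ just constructed, and use $T_0^{\mathrm c}/2$.
\item For $a=\frac12$, use $(0,\frac12]$ and $(\frac12,1]$. For $a>\frac12$, take complements.
\end{itemize}
The function $m_T$ is real analytic on $\mathbb R$. The even Bernoulli numbers are nonzero, so by~\eqref{eq:mT} the Taylor coefficients of $m_T$ at $0$ determine $\int_Tc^{2k-1}\dd c$ for every $k\ge1$. Polynomials in $c^2$ are dense in $C[0,1]$, so these moments determine $T$ up to a null set. Our two sets thus give different analytic functions, which can agree only on a discrete set.

\end{document}
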